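\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theo}{Theorem}
\newtheorem{lm}[theo]{Lemma}
\newtheorem{defn}[theo]{Definition}
\newcommand{\qed}{\hfill\rule{1.6mm}{3mm}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Privately learned valuations and the optimal cost of uncertainty\\ in keyword auctions, up to logarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a keyword that is auctioned $T$ times. The auctioneer does not know the relevance scores, and each advertiser learns her own valuation from what her clicks earn, which only she sees. We give a pay-per-click mechanism that uses no prior and makes no payments to advertisers. In \emph{every} Bayes--Nash equilibrium of the $T$-round game, its expected revenue, its expected welfare and each advertiser's expected profit are within $\tilde O(\sqrt T)$ of those of the fully informed VCG auction. With high probability, no advertiser has at any time paid more than she has earned. The numbers of advertisers and slots are fixed, position effects are known, and relevance scores and valuations lie in a known interval $[a,1]$ with $a>0$. Advertisers are risk neutral, have independent valuations that are also independent of relevance, commit for the whole horizon and do not communicate. They may watch all past play.

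When there are at least two more advertisers than slots, every mechanism with voluntary participation loses $\Omega(\sqrt T)$ revenue on some prior. The optimal \emph{cost of uncertainty}, the relative loss of revenue per impression, is then $T^{-1/2}$ up to logarithmic factors. In contrast, prices that never exceed the second highest current estimate of a valuation can force a loss of $\Omega(T^{2/3})$ in revenue or welfare, however one explores.
\end{abstract}

\section{Introduction}

\subsection{Preliminary background}

A search engine sells $K$ advertising slots next to the results for a keyword. In the standard model, the ad of advertiser $i$ in slot $k$ is clicked with probability $\gamma_ke_i$, where $\gamma_k$ is a \emph{position effect} and $e_i$ is her \emph{relevance}. A click is worth $v_i$ to her. The generalized second price auction (GSP) sorts advertisers by bid times estimated relevance and charges each one the least bid that keeps her slot.

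When all these numbers are known, the lowest symmetric Nash equilibrium (SNE) of GSP is efficient and has the VCG payments \cite{EOS07,Var07}. The truthful laddered auction \cite{AGM06} gives the same outcome. This outcome is our benchmark.

\subsection{The need for exploration when valuations are learned}

Singh, Roychowdhury, Bradonji\'c and Rezaei \cite{SRBR07} pointed out that both sides of this market have something to learn. The auctioneer needs to show an ad to learn its relevance. The advertiser needs clicks to learn her valuation, and may be unwilling to risk a loss to get them. Their mechanism Exp-GSP rotates advertisers through the top slots. They bounded its relative loss of revenue, which they named the \emph{cost of uncertainty}, at the SNE determined by the current estimates. They asked for lower bounds on this cost, and for mechanisms that trade revenue optimally against information about relevance and valuations.

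We take up this question for advertisers who plan over the whole horizon. There are two obstacles. The first is that the lowest price is set by the best advertiser who is \emph{not} shown. After $n$ clicks she knows her valuation only to within $n^{-1/2}$, and those clicks cost order $n$ in welfare. This suggests a total loss of $n+Tn^{-1/2}$, which is at least of order $T^{2/3}$.

The second is that advertisers who learn must be allowed to revise their bids. They can then reward and punish one another, and the game may have collusive equilibria beside the intended one. Exploring first and then holding a single auction avoids this, but again loses order $T^{2/3}$.

\subsection{Results in this paper and related work}

We show that both obstacles can be overcome, at the rate that learning alone imposes.

Most work on exploration in ad auctions assumes that advertisers know their valuations. Wortman et al.\ \cite{WVLL07} explore while maintaining an equilibrium of GSP. For deterministic mechanisms that are truthful for every realization of the clicks, \cite{BSS14,DK09} prove $T^{2/3}$ lower bounds. Babaioff, Kleinberg and Slivkins \cite{BKS15} reach welfare regret $\tilde O(\sqrt T)$ for one slot by means of random rebates. Gatti et al.\ \cite{GLRT15} obtain $\tilde O(T^{2/3})$ for several slots, and Feng, Liaw and Zhou \cite{FLZ23} obtain revenue regret $\tilde O(\sqrt T)$ against myopic bidders.

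For privately learned valuations, the dynamic pivot and team mechanisms \cite{BV10,AS13} have an efficient equilibrium, but are built from the prior. The prior-free mechanisms of Nazerzadeh, Saberi and Vohra \cite{NSV08} and of Kandasamy et al.\ \cite{KGJS23} are asymptotically truthful. The latter paper is close to ours. It approaches the VCG welfare, revenue and profits simultaneously at rate $\tilde O(T^{2/3})$ when agents report honestly, and it proves a matching lower bound on the expectation of the largest realized regret. We bound each expectation separately, so that lower bound does not apply.

Also close is the work on strategic arms, which corresponds to one slot. Braverman et al.\ \cite{BMSW19} show that tacit collusion can leave an adversarial low-regret algorithm with almost no revenue, and they give a mechanism that asymptotically earns the second highest mean. Ben Yahmed, Calauz\`enes and Perchet \cite{BCP25} earn it with regret $\tilde O(\sqrt T)$ in a truthful equilibrium, using bonuses and assuming that arms cannot report more than they receive. We know of no earlier prior-free mechanism with $\tilde O(\sqrt T)$ loss of both revenue and welfare in all equilibria when valuations are learned privately.

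Several of our tools are borrowed. The phase lengths come from batched bandits \cite{CDS13,PRCS16}. The price correction is a randomized telescoping sum as in Rhee and Glynn \cite{RG15}, and random payments with the right mean are central to \cite{BKS15}. We use the random price of Becker, DeGroot and Marschak \cite{BDM64}, and the idea of removing unwanted equilibria by rare lotteries is that of Abreu and Matsushima \cite{AM92}. Exploration by randomly perturbed scores is studied in \cite{JKW26}.

The results and the plan of the paper are as follows. The upper bounds are for large $T$ in the model of Section~\ref{mech}: fixed $N$, $K$ and known position effects, parameters in $[a,1]$, and independent, risk neutral, committed advertisers who do not communicate.

\begin{enumerate}
\item Section~\ref{mech} defines the mechanism \textbf{Exp-Bonus}. It rotates a random bonus among the advertisers of a laddered auction. Its prices are unbiased estimates of the prices that the losers \emph{would have set had they kept learning}, and they always lie between zero and the bid on record.
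\item Section~\ref{inc} shows that in every equilibrium all bids are, with high probability, almost exactly the posterior means.
\item Sections~\ref{rev} and~\ref{eff} show that revenue, profits and welfare are then within $\tilde O(\sqrt T)$ of the benchmark. They also give the $\Omega(\sqrt T)$ lower bound for $N\ge K+2$, and an $\Omega(T^{2/3})$ lower bound for prices capped by the second highest current estimate.
\item Section~\ref{est} bounds the errors of the estimates and shows that, with high probability, no advertiser is ever in deficit.
\end{enumerate}

All proofs are in the Appendix.

\section{An exploration mechanism with a rotating bonus}\label{mech}

{\bf Notation:} There are $N>K\ge1$ advertisers and $T$ rounds. The auctioneer knows $T$, the position effects $1\ge\gamma_1\ge\dots\ge\gamma_K>\gamma_{K+1}=0$, and a number $a\in(0,1)$. Advertiser $i$ in slot $k$ is clicked with probability $\gamma_ke_i$, independently across slots and rounds. Her $t$th click earns her $X_{i,t}\in[0,1]$. Given a distribution $F_i$ with mean $v_i\in[a,1]$, these earnings are independent draws from $F_i$, independent also of an initial private signal $\omega_i$.

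A \emph{prior} is any law under which the pairs $(\omega_1,F_1),\dots,(\omega_N,F_N)$ and the vector $e\in[a,1]^N$ are mutually independent. The advertisers know the prior and the mechanism does not use it. All implied constants depend only on $N$, $\gamma$ and $a$. Throughout, $T$ exceeds a threshold that depends only on these.

\medskip\noindent
{\bf Information and equilibrium:} An advertiser sees her signal, her earnings and her own bids on record, and she may have any information about $e$. She may also see any part of the past displays, clicks and prices, and of the quality scores, bonuses and bids on record of the phases that have begun. She sees nothing else. Her only actions are the bids described below; in particular she cannot withdraw. She maximizes expected earnings minus payments.

An \emph{equilibrium} is any Bayes--Nash equilibrium of this game, pure or mixed, with no refinement. All lotteries of the mechanism are finite. So an equilibrium exists whenever signals, earnings and parameters take finitely many values.

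\medskip\noindent
{\bf Phases and tuning parameters:} Let $L=\ln^3T$, and let $H$ be the largest integer with $T^{2^{-H}}\ge\ln T$, so that $2^H\le\ln T$. Put $w_0=1$, and for $1\le r\le H$ put
\[
\nu_r=T^{1-2^{-r}},\qquad w_r=L/\sqrt{\nu_r},\qquad m_r=\lfloor a\gamma_K\nu_r/2\rfloor,\qquad \delta_r=T^{-16^r}.
\]
There are phases $0,1,\dots,H$, followed by $NH$ \emph{closing rounds}. Phase $r$ has $n_r$ rounds, split into $N$ equal \emph{blocks}. A block has $\lceil L^3\sqrt T\rceil$ rounds in phase $0$ and $\lceil\nu_{r+1}\rceil$ rounds in phase $r$ for $1\le r<H$. Phase $H$ takes the remaining rounds, except that fewer than $N$ stay idle.

We have $\nu_{r+1}/\sqrt{\nu_r}=\sqrt T$, $\nu_r/\nu_{r-1}\ge\ln T$ and $T/\ln^2T<\nu_H\le T/\ln T$. Hence
\begin{equation}\label{par}
w_r\le w_{r-1}/32,\qquad \sum_{r=1}^Hn_rw_r\le L^2\sqrt T,
\end{equation}
and fewer than $m_r$ rounds precede phase $r-1$. We write $\clip(y,I)$ for the point of the interval $I$ nearest to $y$.

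\medskip\noindent
{\bf The Exp-Bonus mechanism:}
\begin{itemize}
\item {\bf Free rotation:} In block $j$ of phase $0$ the slots go, free of charge, to $j,j+1,\dots$ in cyclic order. Everyone is \emph{live} in phase $1$. For $r\ge1$, an advertiser is live in phase $r+1$ if she is shown in phase $r$.

\item {\bf Bidding:} If the $m_r$th click of advertiser $i$ occurs in phase $r-1$, then immediately after seeing its earnings she submits a sealed bid for phase $r$. The \emph{allowed} bids are the multiples of $\delta_r^6$ in
\[
I_i^r=[a,1]\cap\bigcap_{1\le\ell<r}[b_i^\ell-w_\ell,\;b_i^\ell+w_\ell],
\]
where $b_i^\ell$ is her \emph{bid on record} for phase $\ell$. A live advertiser who was not asked keeps her previous bid on record (initially $1$).

\item {\bf Trials:} With probability $1-\delta_r$ the submitted bid becomes $b_i^r$. Otherwise it is \emph{tried}, and $b_i^r$ is a uniformly random allowed bid. A tried bid is used only in the closing round reserved for $(i,r)$. There a price is drawn uniformly from the odd multiples of $\delta_r^6/2$ in $[0,1]$. If the tried bid exceeds it, $i$ gets the top slot at that price per click.

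\item {\bf Quality scores:} A click in slot $k$ is \emph{counted} with probability $\gamma_K/\gamma_k$. Let $\hat e_i^r$ be the number of counted clicks in the first $\lceil\nu_r\rceil$ impressions of $i$, divided by $\gamma_K\lceil\nu_r\rceil$. Let $\tilde e_i^r$ be $\hat e_i^r$ clipped to $[a,1]\cap\bigcap_{1\le\ell<r}[\tilde e_i^\ell-w_\ell,\tilde e_i^\ell+w_\ell]$. At the start of phase $r$, a \emph{dither} is drawn uniformly from the multiples of $\delta_r^6$ in $[0,1/T]$ and added to $\tilde e_i^r$. The result is the quality score $q_i^r$. The \emph{score} of $i$ is $\sigma_i^r=q_i^rb_i^r\in[a^2,2]$.

\item {\bf The bonus:} At the start of phase $r$, draw $Y_r$ uniformly from $\{T/1,T/2,\dots,T/T\}$. With $B_0=L^3$, set
\begin{equation}\label{bonus}
B_r=\min\Big\{B_{r-1}/32,\;L^3w_r\max_{\ell\le r}Y_\ell\Big\}.
\end{equation}

\item {\bf Allocation:} In block $j$ of phase $r$, add $B_r$ to the score of $j$ and give the slots to the live advertisers in order of score. Ties are broken by index.

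\item {\bf Payments:} Each advertiser pays one price per click throughout phase $r$, given by (\ref{price}) below.
\end{itemize}

All draws are independent. By (\ref{par}), and since $\E Y_r\le1+\ln T$,
\begin{equation}\label{bsize}
B_r\ge L^3w_r,\qquad \E B_r\le L^4w_r .
\end{equation}
So the bonus is small on average. Its heavy tail occasionally keeps a clear loser live for a long time.

\medskip\noindent
{\bf Completed scores:} Imagine all earnings $X_{i,t}$ drawn in advance. Draw also a uniform $\xi_{i,t}\in[0,1]$ for the $t$th impression of $i$. In slot $k$ this impression is clicked if $\xi_{i,t}<\gamma_ke_i$, and counted if $\xi_{i,t}<\gamma_Ke_i$. Then $q_i^r$ and the posterior mean
\[
\mu_i^r=\E[v_i\mid\omega_i,X_{i,1},\dots,X_{i,m_r}]
\]
are defined for all $i$ and $r$, and they depend neither on the play nor on the bonuses. The \emph{honest} bid is the allowed bid nearest to $\mu_i^r$ (the lower one in a tie). For an advertiser who is not live, we define $b_i^r$ to be the honest bid.

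This completes the score vector $\sigma^r$. The auctioneer knows only its live entries. Whatever the advertisers do, the clipping gives
\begin{equation}\label{drift}
|\sigma_i^r-\sigma_i^\ell|\le3w_\ell\qquad(r\ge\ell).
\end{equation}
We write $z_{(k)}$ for the $k$th highest entry of a vector $z$.

\begin{lm}\label{lazy}
If $j$ is not live in phase $r$, then $\sigma_j^r<\sigma^r_{(K)}-B_{r-1}/2$. Consequently the allocation is the same as if all $N$ advertisers took part with their completed scores.
\end{lm}

\noindent
{\bf Prices:} Fix an advertiser $i$; we often omit her index. For a score vector $z$, a bonus $B$ and $k\le K$, define thresholds as follows. If $j\ne i$, then $t_{jk}(z,B)$ is the $k$th highest score of her opponents after $B$ is added to $z_j$. Further, $t_{ik}(z,B)=\max\{a^2,(z_{-i})_{(k)}-B\}$.

Let $\chi_{jk}$ indicate that she has one of the top $k$ slots in block $j$. It is nondecreasing in $z_i$, equals $1$ if $z_i>t_{jk}$, and equals $0$ if $z_i<t_{jk}$. Her effective position effect, in the sense of \cite{SRBR07}, and her laddered payment are
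\[
x=\frac1N\sum_{j,k}(\gamma_k-\gamma_{k+1})\chi_{jk},\qquad
P=\frac1N\sum_{j,k}(\gamma_k-\gamma_{k+1})\chi_{jk}t_{jk}.
\]
Write $x^r,P^r$ for their values at $(\sigma^r,B_r)$. We would like to charge $P^r/(q_i^rx^r)$ per click. However,
\[
\kappa(z,B)=\frac1N\sum_jt_{jK}(z,B)
\]
may involve advertisers who are no longer live.

Define her \emph{lead} $g^r=\sigma_i^r-(\sigma^r_{-i})_{(K)}$. Let $M$ be the first phase with $g^M\ge Lw_M$ (or $M=\infty$), and let $G=g^M$. For $\ell\ge M$, let $p_\ell$ be the probability that $B_\ell\ge8G$, with $G$ and $Y_1,\dots,Y_{M-1}$ held fixed. Let $B'_M,B'_{M+1},\dots$ be a second bonus sequence, obtained from (\ref{bonus}) by replacing $Y_M,Y_{M+1},\dots$ with independent copies that are used only for the prices of $i$. Put $D_\ell(B)=\kappa(\sigma^{\ell+1},B)-\kappa(\sigma^\ell,B)$ and
\begin{equation}\label{corr}
\Xi^r=\sum_{\ell=M}^{r-1}\left[\frac{\one\{B_\ell\ge8G>B'_\ell\}}{p_\ell}\,D_\ell(B'_r)-\one\{B_\ell<8G\}\,D_\ell(B_r)\right].
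\end{equation}
The sum is empty for $r\le M$. If $x^r>0$, her price per click is
\begin{equation}\label{price}
\frac{P^r+\gamma_K\Xi^r}{q_i^r\,x^r}.
\end{equation}
The second term in (\ref{corr}) removes from $P^r$ the revisions that the auctioneer may have missed. The first term charges for them in the runs where she does see them.

\begin{lm}\label{feas}
In every play, the price (\ref{price}) can be computed from what the auctioneer knows at the start of phase $r$, and it lies in $[0,b_i^r]$. If $x^r=0$ then $\Xi^r=0$. Moreover $p_\ell\ge1/T$.
\end{lm}

\section{Incentive properties}\label{inc}

The first step is a reduction of the payoffs to those of a sequence of truthful auctions. Let $\phi^r(b,z_{-i})=x\,q_i^r\mu_i^r-P$, where $x$ and $P$ are evaluated at the scores $(q_i^rb,z_{-i})$ and the bonus $B_r$. Thus
\begin{equation}\label{phi}
\phi^r(b,z_{-i})=\frac1N\sum_{j,k}(\gamma_k-\gamma_{k+1})\,\chi_{jk}\,(q_i^r\mu_i^r-t_{jk}).
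\end{equation}
Moving $b$ towards $\mu_i^r$ can only add nonnegative terms or remove nonpositive ones, so it never lowers $\phi^r$.

\begin{lm}\label{payoff}
Under any strategies, the expected profit of $i$ in phases $1,\dots,H$ is
\[
\Pi_i=\E\sum_{r=1}^Hn_r\frac{e_i}{q_i^r}\Big[\phi^r(b_i^r,\sigma^r_{-i})-\gamma_K\Xi^r\Big].
\]
If $\tilde b$ denotes the bid she submits for phase $r$, her expected profit in the corresponding closing round is $\delta_r\gamma_1\E[e_i(\tilde b\mu_i^r-\tilde b^2/2);\ i\text{ is asked}]$.
\end{lm}

The formula uses completed scores. Whether an advertiser stays live, and so whether she goes on learning, enters it only through $\Xi$. If the opponents' bids do not react to the play, then $\Xi$ contributes zero in expectation. An advertiser then gains nothing in these phases by overbidding in order to experiment, or by trying to keep a rival ignorant.

The opponents could react, however. The next theorem shows that in equilibrium they essentially do not.

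\begin{theo}\label{main}
For every prior the following hold.
\begin{enumerate}
\item[(i)] In every equilibrium of Exp-Bonus, with probability at least $1-T^{-15}$, no bid is tried and $|b_i^r-\mu_i^r|\le T^{-16}$ for all $i$ and $r$.
\item[(ii)] If all advertisers bid honestly, the same conclusion holds, and none of them can gain more than $T^{-12}$ by deviating.
\end{enumerate}
\end{theo}

The proof runs backwards through the phases, and the trials serve two purposes in it. They make honesty strictly preferable. They also give every sequence of allowed bids positive probability, so that no threat is free to make. Each step of the induction loses a fixed power in precision. There are only $O(\ln\ln T)$ steps, so confidence intervals with a polylogarithmic factor absorb the loss.

\section{Revenue comparison and the cost of uncertainty}\label{rev}

Let $s_i=e_iv_i$. Per round, the fully informed VCG auction has welfare, profits and revenue
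\[
W_0=\sum_{k=1}^K\gamma_ks_{(k)},\qquad
U_{0,i}=\sum_{k=1}^K(\gamma_k-\gamma_{k+1})\big(s_i-(s_{-i})_{(k)}\big)^+,
\]
\[
R_0=W_0-\sum_iU_{0,i}=\sum_{k=1}^Kk(\gamma_k-\gamma_{k+1})s_{(k+1)} .
\]
Here $R_0$ is also the revenue of GSP at its lowest SNE when the quality scores are exact.

\begin{defn}
If a mechanism collects total revenue $R$ in $T$ rounds, its {\bf cost of uncertainty} is $\rho=1-\E R/(T\,\E R_0)$.
\end{defn}

\begin{theo}\label{revthm}
For every prior, in every equilibrium of Exp-Bonus and also under honest bidding, the total revenue $R$ and the total profit $U_i$ of each advertiser satisfy
\[
|\E R-T\,\E R_0|=O(\sqrt T\ln^{18}T),\qquad |\E U_i-T\,\E U_{0,i}|=O(\sqrt T\ln^{18}T).
\]
In particular $\rho\le O(T^{-1/2}\ln^{18}T)$.
\end{theo}

We have not optimized the logarithmic factor or the threshold on $T$. The power of $T$ cannot be improved, even by an auctioneer who knows the prior, sees the earnings and chooses the equilibrium.

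\begin{theo}\label{lower}
Let $N\ge K+2$. For every large $T$ there is a prior with finite support for which the following holds. Under any mechanism and any strategies that give the advertisers nonnegative total expected profit, expected revenue and expected welfare both fall short of the benchmark by $\Omega(\sqrt T)$. In particular $\rho=\Omega(T^{-1/2})$.
\end{theo}

\section{Efficiency comparison}\label{eff}

The welfare $W$ is the total of all earnings. The bonus can reverse the order of two advertisers only when their scores are within $B_r$, so (\ref{bsize}) controls the loss.

\begin{theo}\label{effthm}
For every prior, in every equilibrium of Exp-Bonus and also under honest bidding,
\[
0\le T\,\E W_0-\E W=O(\sqrt T\ln^{18}T).
\]
\end{theo}

One might hope to get these bounds from Exp-GSP with a better schedule. But suppose all relevance and quality scores equal $1$, and advertisers play the lowest SNE for their current posterior means. Each price is then an average of the posterior means of lower ranked advertisers \cite{SRBR07}. The next theorem rules out all such prices, however adaptively the slots are assigned.

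\begin{theo}\label{capped}
Let $N=3$, $K=1$ and $\gamma_1=e_1=e_2=e_3=1$. For every large $T$ there is a prior with finite support for which the following holds. Under any mechanism and strategies in which the price of a click never exceeds the second highest posterior mean at the start of the round, and there are no other charges,
\[
\max\{T\,\E R_0-\E R,\ \ T\,\E W_0-\E W\}=\Omega(T^{2/3}).
\]
\end{theo}

\section{Estimating the relevance and valuations without losses}\label{est}

Say that an advertiser is \emph{in deficit} when her payments so far exceed her earnings so far. The free rotation gives her enough to cover all her later errors of estimation.

\begin{theo}\label{safe}
For every prior, in every equilibrium of Exp-Bonus and also under honest bidding, the following hold together with probability at least $1-T^{-15}$.
\begin{enumerate}
\item[(i)] Every advertiser live in phase $r$ has $|q_i^r-e_i|\le w_r$ and $|b_i^r-v_i|\le w_r$.
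\item[(ii)] Every advertiser with $s_i\ge s_{(K)}$ is live in every phase.
\item[(iii)] No advertiser is ever in deficit, or is charged more per click than she bid.
\end{enumerate}
Every advertiser also has positive expected profit.
\end{theo}

This addresses the concern of \cite{SRBR07} about loss aversion. Suppose that each advertiser subtracts from her payoff $\Lambda$ times her largest deficit. By (iii) this costs her at most $\Lambda T^{-14}$ in expectation, and it cannot improve any deviation. So every equilibrium remains an equilibrium up to an additive $\Lambda T^{-14}$.

\section{Concluding remarks}

In our model, private learning and strategic bidding together raise the worst-case cost of uncertainty by at most a polylogarithmic factor when $N\ge K+2$. Four limitations deserve mention.

First, the guarantee for all equilibria rests on very rare trials, and hence on exact optimization by the advertisers. It says nothing about equilibria up to a constant error. Second, revenue is controlled in expectation, and its realized value fluctuates more. Third, we do not describe all equilibria when the preferences themselves are loss averse, or when advertisers may withdraw. Fourth, the valuations are independent and the position effects are known. We do not know which of these restrictions can be removed at the rate $\sqrt T$.

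\section*{Appendix}

{\bf Proof of Lemma \ref{lazy}:}
Let $\ell<r$ be the first phase in which $j$ is not shown. She is live in that phase and loses her own block, so $\sigma^\ell_{(K)}\ge\sigma_j^\ell+B_\ell$. By (\ref{drift}) and (\ref{bsize}),
\[
\sigma^r_{(K)}-\sigma_j^r\ge B_\ell-6w_\ell>B_\ell/2\ge B_{r-1}/2 .
\]
This exceeds $B_r$, so $j$ would get no slot in any block of phase $r$.\qed

\noindent{\bf Proof of Lemma \ref{feas}:}
By (\ref{drift}), the lead changes by at most $6w_\ell$ from phase $\ell$ on. Hence
\begin{equation}\label{lead}
g^r\le(L+6)w_{r-1}\quad(r\le M),\qquad G/2\le g^r\le2G\quad(r\ge M).
\end{equation}
For $r=1$ the first bound follows from $g^1\le2$.

\emph{Size of the correction.} By induction from (\ref{bonus}) and (\ref{par}),
\[
B_\ell\ge\min\{32^{-H}B_{M-1},\ L^3w_\ell Y_M\}\qquad(\ell\ge M).
\]
Since $32^H\le\ln^5T$, (\ref{bsize}) and (\ref{lead}) give
\begin{equation}\label{start}
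32^{-H}B_{M-1}\ge w_{M-1}\ln^4T\ge8G .
\end{equation}
So $B_\ell\ge8G$ whenever $Y_M\ge8G/(L^3w_\ell)$, and this last number is less than $T$. For $1\le y\le T$ we have $\Pr(Y_M\ge y)=\lfloor T/y\rfloor/T\ge1/(2y)$. Therefore $p_\ell\ge1/T$ and $1/p_\ell\le1+16G/(L^3w_\ell)$.

The function $\kappa$ is $1$-Lipschitz in the scores for the maximum norm, so $|D_\ell|\le3w_\ell$. As $w_\ell\le G/L$ for $\ell\ge M$,
\begin{equation}\label{small}
|\Xi^r|\le\sum_{\ell=M}^{r-1}\frac{3w_\ell}{p_\ell}\le H\Big(\frac{3G}L+\frac{48G}{L^3}\Big)\le\frac{4G}{\ln^2T}.
\end{equation}

\emph{Range of the price.} Always $a^2x^r\le P^r\le\sigma_i^rx^r$, which settles the case $r\le M$. If $r>M$, then $\sigma_i^r-t_{iK}\ge g^r\ge G/2$. Her own block alone therefore gives
\[
x^r\ge\gamma_K/N,\qquad P^r\ge a^2\gamma_K/N,\qquad \sigma_i^rx^r-P^r\ge\gamma_KG/(2N).
\]
By (\ref{small}) and $G\le2$, we get $0\le P^r+\gamma_K\Xi^r\le\sigma_i^rx^r$.

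\emph{Computability.} For $k<K$ we have $(\sigma^r_{-i})_{(k)}\ge\sigma^r_{(K)}$. By Lemma~\ref{lazy}, the thresholds $t_{jk}(\sigma^r,B_r)$ with $k<K$ thus depend only on live scores. Also $(\sigma^h_{-i})_{(K)}\ge\sigma^h_{(K)}-(g^h)^+$ for each phase $h$. By the same lemma,
\begin{equation}\label{known}
t_{jK}(\sigma^h,B)\text{ depends only on the live scores of phase $h$ if }(g^h)^++B\le B_{h-1}/2 .
\end{equation}
By (\ref{lead}) this applies with $B\le B_h$ whenever $h\le M$. So the auctioneer can compute $g^h$ and $P^h$ up to phase $M$, and she recognizes $M$ and $G$.

Let $r>M$. A first term in (\ref{corr}) is present only if $B_\ell\ge8G>B'_\ell$. Then $B'_r<G/4$, and (\ref{known}) applies to $B'_r$ for both $h=\ell$ and $h=\ell+1$. So all first terms are known.

If $B_{r-1}\ge8G$, the second terms vanish and (\ref{known}) gives $P^r$. Otherwise let $h$ be the first phase with $B_h<8G$. By (\ref{start}), $M\le h<r$. Now $B_r<G/4<g^r$, so $i$ is shown in every block. Hence $P^r$ equals $\gamma_K\kappa(\sigma^r,B_r)$ plus known terms with $k<K$. The second terms of (\ref{corr}) telescope, and they replace $\kappa(\sigma^r,B_r)$ by $\kappa(\sigma^h,B_r)$. This is known by (\ref{known}), because $B_{h-1}\ge8G$.\qed

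\noindent{\bf Proof of Lemma \ref{payoff}:}
Given $F_i$ and the past, each new click earns $v_i$ in expectation. So her expected profit in phase $r$ is
\[
n_r\E\big[e_ix^rv_i-(e_i/q_i^r)(P^r+\gamma_K\Xi^r)\big].
\]
She submits her bids for phases up to $r$ after seeing at most $m_r$ earnings, and she has no other way to affect the play. Thus $e_ix^r$ is a function of $(\omega_i,X_{i,1},\dots,X_{i,m_r})$ and of variables independent of her signal, distribution and earnings. We may therefore replace $v_i$ by $\mu_i^r$.

The same replacement is valid in the closing round. There the price is below $\tilde b$ with probability $\tilde b$, and has mean $\tilde b/2$ on that event.\qed

\noindent{\bf The typical event:}
Let $\mathcal T$ be the event that, for all $i$ and $r$,
\begin{itemize}
\item $|\mu_i^r-v_i|\le w_r/4$ and $|\hat e_i^r-e_i|\le w_r/4$;
\item $|X_{i,1}+\dots+X_{i,n}-nv_i|\le L\sqrt T$ for all $n\le T$;
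\item at least $a\gamma_KL^3\sqrt T/2$ of the first $\lceil L^3\sqrt T\rceil$ impressions of $i$ give counted clicks.
\end{itemize}
This event does not depend on the strategies. We claim that
\[
\Pr(\mathcal T^c)\le\exp(-\Omega(L^2))\le\exp(-8\ln^5T)\le\delta_H^8 .
\]
Hoeffding's inequality handles everything except the posterior means. For these, let $A$ be the average of the first $m_r$ earnings of $i$. By Jensen's and Hoeffding's inequalities,
\[
\E(|A-\mu_i^r|-w_r/16)^+\le\E(|A-v_i|-w_r/16)^+\le\exp(-\Omega(L^2)).
\]
Markov's inequality shows that both $\mu_i^r$ and $v_i$ are within $w_r/8$ of $A$, except with probability $\exp(-\Omega(L^2))$. This proves the claim.

An advertiser who is shown in a phase is shown throughout her own block. So one who is live in phase $r$ has had at least $\lceil\nu_r\rceil$ impressions, and on $\mathcal T$ she has been asked for her bid. On $\mathcal T$ we also have $\tilde e_i^r=\clip(\hat e_i^r,[a,1])$, so $|q_i^r-e_i|\le w_r/4+1/T$.

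Call $b_j^h$ \emph{accurate} if it is within $\delta_h$ of $\clip(\mu_j^h,I_j^h)$. On $\mathcal T$,
\begin{equation}\label{nest}
b_j^h\text{ accurate}\quad\Longrightarrow\quad\clip(\mu_j^{h'},I_j^{h+1})=\clip(\mu_j^{h'},I_j^h)\ \text{ for all }h'>h .
\end{equation}
Indeed, $|\mu_j^{h'}-\mu_j^h|\le w_h/2$ and clipping is $1$-Lipschitz. So $\clip(\mu_j^{h'},I_j^h)$ is within $w_h$ of $b_j^h$, and it lies in $I_j^{h+1}$.

\medskip\noindent{\bf Comparison with bids that do not react:}
Fix strategies, an advertiser $i$ and a phase $r$. \emph{Reference bids from phase $r$} are numbers $\bar b_j^h\in[a,1]$ with two properties. They equal $b_j^h$ for $h<r$. For $h\ge r$, they are functions of the posterior means and of the bids on record and trial outcomes for phases up to $r$.

Put $\bar\sigma_j^h=q_j^h\bar b_j^h$. Let $\bar\Xi^h$ be (\ref{corr}) with $\bar\sigma$ in place of $\sigma$ inside each $D_\ell$, and with $M$, $G$, $p_\ell$ and the bonuses unchanged. Define
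\[
Q_i=\E\sum_{h=1}^Hn_h\frac{e_i}{q_i^h}\Big[\phi^h(\bar b_i^h,\bar\sigma^h_{-i})-\gamma_K\bar\Xi^h\,\one\{M<r\}\Big].
\]

\begin{lm}\label{compare}
Let $\zeta\ge\delta_r^6$. Suppose that, outside an event of probability $\pi$, we have $|b_j^h-\bar b_j^h|\le\zeta$ for all $j\ne i$ and all $h$.
\begin{enumerate}
\item[(a)] If, outside that event, each $\bar b_i^h$ lies weakly between $b_i^h$ and $\mu_i^h$, then $\Pi_i\le Q_i+T^3(\pi+\zeta)$.
\item[(b)] If, outside that event, $|b_i^h-\bar b_i^h|\le\zeta$ for all $h$, then $|\Pi_i-Q_i|\le T^3(\pi+\zeta)$.
\end{enumerate}
\end{lm}

\noindent{\bf Proof:}
Start from Lemma~\ref{payoff}. Since $1/p_\ell\le T$ and $\kappa$ is $1$-Lipschitz, replacing every $\Xi^h$ by $\bar\Xi^h$ changes $\Pi_i$ by $O(HT^2(\pi+\zeta))$.

Next we show that $\E[(e_i/q_i^h)\bar\Xi^h;\,M=m]=0$ for each finite $m\ge r$. Condition on all underlying random variables, including the advertisers' private randomization, except $Y_m,\dots,Y_H$ and the copies used for the prices of $i$. The bids for phase $m$ are made before $Y_m$ is drawn, and the copies affect nothing until after phase $M$. So the conditioning determines whether $M=m$. On that event it also determines $G$, the $p_\ell$, all reference bids and all quality scores.

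The sequences $(B_\ell)_{\ell\ge m}$ and $(B'_\ell)_{\ell\ge m}$ are now independent and identically distributed, and $\one\{B_\ell\ge8G\}/p_\ell$ has mean $1$. Hence the two terms in each bracket of $\bar\Xi^h$ have the same expectation.

It remains to compare the terms $\phi^h$ for $h\ge r$. In case (a), first replace $b_i^h$ by $\bar b_i^h$, which does not lower $\phi^h$. In both cases, outside the exceptional event, all scores are now within $2\zeta$ of the reference scores. So the slots of $i$ are the same as under the reference scores, unless $q_i^h\bar b_i^h$ is within $4\zeta$ of one of the $NK$ thresholds $t_{jk}(\bar\sigma^h,B_h)$.

The dither in $q_i^h$ is independent of these thresholds, of $\bar b_i^h$ and of $\tilde e_i^h$. Its grid has spacing at most $\zeta$, and $\bar b_i^h\ge a$. So the exception has probability $O(T\zeta)$. When the slots agree, the values of $\phi^h$ differ by $O(\zeta)$, and always $|\phi^h|\le2$. The total error from these terms is $O(T\pi+T^2\zeta)$.\qed

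\noindent{\bf Proof of Theorem \ref{main}:}
(i) Fix an equilibrium. Let $\mathcal A_h$ be the event that some $b_j^h$ is not accurate. We prove by downward induction on $r$ that
\begin{equation}\label{ind}
\Pr(\mathcal A_r)\le3N\delta_r .
\end{equation}
Assume this for all phases $h>r$; for $r=H$ there is nothing to assume. Fix $i$, and let her deviate by following her strategy for the phases before $r$ and bidding honestly from phase $r$ on. Run the equilibrium play and the deviation play on the same random variables. Bids are sealed, so the plays agree on all bids for earlier phases, on the opponents' bids for phase $r$, and on whether $i$ is asked and tried for phase $r$.

\emph{Step 1: the opponents stay accurate after the deviation.}
Let $h>r$. Fix all underlying random variables except the trial coins and replacement bids of $i$. The opponents' bids up to phase $h$ are then a function of $b_i^1,\dots,b_i^{h-1}$, and it is the same function in both plays.

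In phase $\ell$, either $i$ is not asked, and $b_i^\ell$ is set by a rule that does not involve her strategy, or each allowed value has probability at least $\delta_\ell\cdot\delta_\ell^6$. So every sequence $b_i^1,\dots,b_i^{h-1}$ that can occur under the deviation has equilibrium probability at least $\prod_{\ell<h}\delta_\ell^7\ge\delta_{h-1}^8$. Under the deviation, some opponent is therefore inaccurate in phase $h$ with probability at most
\[
\delta_{h-1}^{-8}\cdot3N\delta_h=3N\delta_{h-1}^8 .
\]

\emph{Step 2: the deviation costs almost nothing in phases $1,\dots,H$.}
Choose reference bids from phase $r$ as follows.
\begin{itemize}
\item If $j\ne i$, or if $j=i$ and her bid for phase $r$ is tried, put $\bar b_j^r=b_j^r$ and $\bar b_j^h=\clip(\mu_j^h,I_j^{r+1})$ for $h>r$.
\item If $j=i$ and no bid of hers for phase $r$ is tried, put $\bar b_i^h=\clip(\mu_i^h,I_i^r)$ for $h\ge r$.
\end{itemize}
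These are the same in both plays. So is the event $\{M<r\}$, and on it so are $M$, $G$ and the $p_\ell$. Hence $Q_i$ is the same in both plays.

Take $\zeta=\delta_r^6$. By the induction hypothesis, Step 1 and (\ref{nest}), in each play the opponents' bids are within $\zeta$ of the reference bids outside an event of probability $O(\delta_r^8)$.

In the equilibrium play, $\bar b_i^h$ either equals $b_i^h$ or is the point nearest to $\mu_i^h$ in an interval that contains $b_i^h$. So Lemma~\ref{compare}(a) applies. In the deviation play, (\ref{nest}) gives $|b_i^h-\bar b_i^h|\le\zeta$ on $\mathcal T$, unless one of her bids for a phase after $r$ is tried. So Lemma~\ref{compare}(b) applies, again with $\pi=O(\delta_r^8)$. Since $\delta_r\le T^{-16}$, the deviation lowers $\Pi_i$ by at most $\delta_r^5$.

\emph{Step 3: the trial.}
The deviation does not change her expected profit in phase $0$ or in the closing rounds for phases before $r$. The closing rounds for later phases change it by $O(\delta_r^{16})$.

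Suppose she is asked for phase $r$. Let $\tilde b$ be her equilibrium submission, $b^*$ the honest bid, $\mu=\mu_i^r$ and $c=\clip(\mu,I_i^r)$. Since $\tilde b\in I_i^r$ and $|b^*-c|\le\delta_r^6$,
\[
(\tilde b-\mu)^2-(b^*-\mu)^2\ge(\tilde b-c)^2-3\delta_r^6 .
\]
By Lemma~\ref{payoff}, her gain in the closing round for phase $r$ is at least
\[
\tfrac12\delta_r\gamma_1\big(a\,\E[(\tilde b-c)^2;\ i\text{ is asked}]-3\delta_r^6\big).
\]
The deviation is not profitable, so this expectation is $O(\delta_r^4)$, and hence at most $\delta_r^3$. By Markov's inequality, she submits a bid with $|\tilde b-c|>\delta_r$ with probability at most $\delta_r$.

The only other ways for $b_i^r$ to be inaccurate are a trial and the failure of $\mathcal T$. Each has probability at most $\delta_r$. Summing over $i$ proves (\ref{ind}).

\emph{Conclusion.} Let $\mathcal G$ be the event that $\mathcal T$ holds, no bid is tried, and all bids are accurate. Then $\Pr(\mathcal G^c)=O(\delta_1)\le T^{-15}$. On $\mathcal G$, (\ref{nest}) gives $\clip(\mu_j^h,I_j^h)=\clip(\mu_j^h,[a,1])=\mu_j^h$ for all $j$ and $h$. This proves (i).

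(ii) On $\mathcal T$, an honest advertiser none of whose bids is tried is always accurate, whatever the others do. So again $\Pr(\mathcal G^c)=O(\delta_1)$. Apply Lemma~\ref{compare} with $r=1$, $\bar b=\mu$ and $\zeta=\delta_1$. Now $Q_i$ does not depend on the strategies. Against honest opponents, part (a) shows that any strategy has $\Pi_i\le Q_i+O(T^{-13})$. Part (b) shows that honesty has $\Pi_i\ge Q_i-O(T^{-13})$. The closing rounds contribute $O(\delta_1)$.\qed

\noindent{\bf Proof of Theorems \ref{revthm} and \ref{effthm}:}
Phase $0$, the idle rounds and the closing rounds contribute $O(L^3\sqrt T)$ to each quantity. By (\ref{par}) and (\ref{bsize}),
\begin{equation}\label{total}
\sum_{r=1}^Hn_r\E(w_r+B_r)=O(L^6\sqrt T)=O(\sqrt T\ln^{18}T).
\end{equation}

On $\mathcal G$ we have $|\sigma_i^r-s_i|\le w_r$ for all $i$. By Lemma~\ref{lazy}, each block sorts all $N$ advertisers by numbers that are within $w_r+B_r$ of the $s_i$. It therefore loses at most $2K(w_r+B_r)$ in expected welfare per round. With (\ref{total}) this proves Theorem~\ref{effthm}.

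For the profits, apply Lemma~\ref{compare}(b) with $r=1$, $\bar b=\mu$ and $\zeta=\delta_1$. It gives $\Pi_i=Q_i+O(T^{-13})$. By (\ref{phi}),
\[
\phi^r(\mu_i^r,\bar\sigma^r_{-i})=\frac1N\sum_{j,k}(\gamma_k-\gamma_{k+1})\big(q_i^r\mu_i^r-t_{jk}(\bar\sigma^r,B_r)\big)^+ .
\]
On $\mathcal T$ we have $q_i^r\mu_i^r=s_i+O(w_r)$, $\ t_{jk}=(s_{-i})_{(k)}+O(w_r+B_r)$ and $e_i/q_i^r=1+O(w_r)$. So each round of phase $r$ contributes $U_{0,i}+O(w_r+B_r)$ to $Q_i$, and (\ref{total}) gives the bound on $\E U_i$.

Finally, $R=W-\sum_iU_i$ and $R_0\ge a^2\gamma_1$.\qed

\noindent{\bf Proof of Theorem \ref{lower}:}
Let all $e_i=1$, let the signals be empty, and let earnings be $0$ or $1$. Put $v^\circ=(1+a)/2$, $p=1/(2N^2)$ and $\Gamma=\sum_k\gamma_k$. Independently, each advertiser is \emph{weak} with probability $p$. A weak advertiser has $v_i=v^\circ-\Delta$, and the others have $v_i=v^\circ$.

By Pinsker's inequality we can choose $\Delta=\Theta(T^{-1/2})$ so that the two laws of $(X_{i,1},\dots,X_{i,T})$ are within $1/(2N)$ in total variation. For any round and slot it follows that
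\[
\Pr(i\text{ holds the slot and is weak})\ge p\Big(\Pr(i\text{ holds the slot})-\frac1{2N}\Big).
\]
Summing over $i$, the slot is empty or held by a weak advertiser with probability at least $p/2$. Thus $\E R\le\E W\le T\Gamma(v^\circ-\Delta p/2)$.

On the other hand, $W_0\ge R_0\ge\Gamma s_{(K+1)}$. Since $N\ge K+2$, we have $s_{(K+1)}=v^\circ$ unless at least two advertisers are weak, which has probability at most $N^2p^2/2=p/4$. So $\E R_0\ge\Gamma(v^\circ-\Delta p/4)$. Both losses are at least $T\Gamma\Delta p/4$.\qed

\noindent{\bf Proof of Theorem \ref{capped}:}
Let earnings be $0$ or $1$ and signals be empty. Take $v_1=1$, $v_3=v^\circ=(1+a)/2$, and $v_2=v^\circ\pm\Delta$ with equal probabilities, where $\Delta=T^{-1/3}$. Then $\E R_0=v^\circ+\Delta/2$.

Let $n$ be the expected number of impressions of advertiser $2$. The loss of welfare is $\Omega(n)$. By the chain rule, the relative entropy between the two laws of the whole history, earnings included, is $O(n\Delta^2)$. So either $n=\Omega(T^{2/3})$, and we are done, or their total variation distance $d$ is at most $1/2$.

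In any round the posterior mean $\mu$ of advertiser $2$ satisfies $\E(\mu-v^\circ)^+\le\Delta d/2$, by Bayes' rule. In the second case the expected revenue per round is thus at most $\E\max\{\mu,v^\circ\}\le v^\circ+\Delta/4$. The loss of revenue is at least $T\Delta/4$.\qed

\noindent{\bf Proof of Theorem \ref{safe}:}
Work on $\mathcal G$. Part (i) follows from Theorem~\ref{main} and the properties of $\mathcal T$.

If a live advertiser is not shown in phase $r$, then $K$ others have scores higher than hers by at least $B_r>2w_r$. All scores are within $w_r$ of the $s_j$, so $s_i<s_{(K)}$. This proves (ii).

No bid is tried, so by Lemma~\ref{feas} a click in phase $r$ costs at most the submitted bid, which is at most $v_i+w_r$. Nothing is paid in phase $0$. At any later time, by the definition of $\mathcal T$ and (\ref{par}), earnings minus payments are at least
\[
\tfrac12a^2\gamma_KL^3\sqrt T-L\sqrt T-L^2\sqrt T\ge1 .
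\]
This proves (iii). Outside $\mathcal G$ an advertiser loses at most $T$, so her expected profit is positive.\qed

\end{document}
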